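# Reachability Under Uncertainty: An Approximation Scheme Whose Exponent Is Optimal Under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study the problem of finding the most reliable path in a directed acyclic graph whose edge failures depend on a hidden variable with $d\ge2$ values. Chang and Amir showed that a path of reliability $OPT^{1+\epsilon}$ can be found in time $O(d\,n^{3d+4}\epsilon^{-d})$ on $n$ vertices. We obtain a stronger guarantee from $(C/\epsilon)^{(d-1)/2}$ ordinary shortest-path computations, where $C$ is an absolute constant. We also prove a matching lower bound. Assuming the Strong Exponential Time Hypothesis (SETH), the exponent $(d-1)/2$ cannot be reduced for any fixed $d\ge2$, even if the running time may depend on the input size through an arbitrary polynomial.

## 1 INTRODUCTION

In this paper we ask how much time is needed to find a nearly most reliable path when edge failures are correlated through a hidden variable with $d$ values. The problem is due to Chang and Amir [2007], who proved it NP-hard when $d$ is part of the input. Their Theorem 4.6 finds a path of reliability at least $OPT^{1+\epsilon}$ by rounding and dynamic programming. The bounds in their proof give a running time of $O(d\,n^{3d+4}\epsilon^{-d})$.

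We give two results. The first (Theorem 4.3) is a deterministic algorithm that finds a path of reliability at least
$$OPT\cdot\exp\big(-\epsilon(1-OPT)\big)$$
using $(C/\epsilon)^{(d-1)/2}$ shortest-path computations. This reliability is at least $OPT^{1+\epsilon}$ and at least $(1-\epsilon)OPT$. The failure probability of the path is also within a factor $1+\epsilon$ of the minimum. For given $d$ and $\epsilon$, the number of arithmetic operations is linear in the size of the graph.

The second result (Theorem 3.1) is that the exponent is optimal under SETH. For fixed $d\ge2$ and $\delta>0$, even additive error $\epsilon$ cannot be achieved in time $(1/\epsilon)^{(d-1)/2-\delta}N^{o(\log N)}$, where $N$ is the input length. For a binary hidden variable, for example, the right dependence on the accuracy is $\epsilon^{-1/2}$.

Several general techniques apply to this problem, because the negative log-reliability is a concave nondecreasing function of $d$ additive costs. They include approximate Pareto sets [Papadimitriou and Yannakakis, 2000], their convex variants [Diakonikolas and Yannakakis, 2008, Helfrich et al., 2023], and low-rank quasi-concave minimization [Mittal and Schulz, 2013, Goyal and Ravi, 2013]. For general $d$, their worst-case bounds rest on grids with roughly $(\log W/\epsilon)^{d-1}$ points or more, where $W$ measures the spread of the costs. Our algorithm halves this exponent and removes $W$. It starts from the Gibbs variational principle, which Liu and Ihler [2013] applied to marginal MAP inference. The exponent $(d-1)/2$ is familiar from the approximation of convex bodies [Dudley, 1974] and from covering the simplex in relative entropy [Tang, 2022]. Our set of weights is a local cover of the latter kind.

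On the hardness side, SETH lower bounds for bicriteria paths are known through Subset Sum [Abboud et al., 2019]. Our problem is different in that its optimum is always attained at an extreme point of the convex hull of the cost vectors. With two costs there are only $n^{O(\log n)}$ extreme points, a fact exploited by Nikolova et al. [2006]. Graphs with $n^{\Omega(\log n)}$ extreme points were constructed by Carstensen [1983], Mulmuley and Shah [2001], and Gajjar and Radhakrishnan [2019]. We borrow their three-copy recursion and its shifting links, and choose lengths that place the extreme points at consecutive integers on an exact parabola. We pass from the parabola to the entropy function by quadrature of an integral representation, an idea used for semidefinite programming by Fawzi et al. [2019]. To our knowledge, no tight lower bound on the dependence on $\epsilon$ was previously known for this problem.

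## 2 DEFINITIONS

Let $G$ be a directed acyclic graph with $n$ vertices, $m$ edges, a source $s$ and a sink $t$. We assume that every vertex lies on a path from $s$ to $t$. Paths run from $s$ to $t$ unless we say otherwise. The hidden variable $\mathcal X$ takes the value $k\in\{1,\dots,d\}$ with probability $p_k>0$, where $d\ge2$. Given $\mathcal X$, edges fail independently. All input probabilities are rational, and $N$ denotes the length of the input in bits.

Define
$$c_k(e)=-\ln\Pr[e\text{ has not failed}\mid\mathcal X=k]\in[0,\infty],\qquad c_k(\pi)=\sum_{e\in\pi}c_k(e).$$
The *reliability* of a path $\pi$ is
$$R(\pi)=\sum_k p_k\exp(-c_k(\pi)).$$
We write $OPT=\max_\pi R(\pi)$ and $F^*=1-OPT$. For a nonnegative vector $q$, the *$q$-length* of $\pi$ is $\sum_kq_kc_k(\pi)$, with the convention $0\cdot\infty=0$. A path of minimum $q$-length can be found with $O(dm)$ arithmetic operations.

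Let $\mathrm{KL}(q\|p)=\sum_kq_k\ln(q_k/p_k)$. For $z\ge0$ let
$$\phi(z)=z\ln z-z+1,$$
which is nonnegative. If $R(\pi)>0$, the posterior distribution of $\mathcal X$ given that $\pi$ has not failed is $q^\pi_k=p_k\exp(-c_k(\pi))/R(\pi)$. Substituting this definition shows that every distribution $q$ satisfies
$$\sum_kq_kc_k(\pi)+\mathrm{KL}(q\|p)=-\ln R(\pi)+\mathrm{KL}(q\|q^\pi).\tag{1}$$
Minimizing over $q$ gives the Gibbs variational principle:
$$-\ln R(\pi)=\min_q\Big[\sum_kq_kc_k(\pi)+\mathrm{KL}(q\|p)\Big].\tag{2}$$
Equation (2) also holds if $R(\pi)=0$, when both sides are infinite. Neither identity needs the costs to be nonnegative.

SETH [Impagliazzo and Paturi, 2001] states that for every $\gamma>0$ there is a $\kappa$ such that satisfiability of $\kappa$-CNF formulas with $\nu$ variables cannot be decided in time $O(2^{(1-\gamma)\nu})$.

## 3 RESULTS

In this section we first prove the hardness theorem. We then give the bounds on $OPT$ that our algorithm will use.

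### 3.1 HARDNESS

**Theorem 3.1.** *Assume SETH, and fix $d\ge2$ and $0<\delta\le(d-1)/2$. No deterministic algorithm, given an instance with $d$ hidden values and a number $0<\epsilon<1$, finds a path of reliability at least $OPT-\epsilon$ in time*
$$(1/\epsilon)^{(d-1)/2-\delta}\,N^{o(\log N)}.$$
*This holds even when $\mathcal X$ is uniformly distributed.*

Both $(1-\epsilon)OPT$ and $OPT^{1+\epsilon}$ are at least $OPT-\epsilon$. For the second, note that $x-x^{1+\epsilon}\le\epsilon x\ln(1/x)\le\epsilon$ on $(0,1]$. The theorem therefore applies to both of these guarantees.

The reduction passes through an intermediate problem. Let $Z=\{z\in\mathbb R^d_{\ge0}:\sum_kz_k=d\}$.

> Entropic shortest path:
>
> **Input:** A rational $0<\theta\le1$, and an acyclic network whose edge lengths are affine functions of $z\in Z$ with rational coefficients. With $\ell_\pi(z)$ the length of path $\pi$, let
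> $$\Phi=\min_\pi\min_{z\in Z}\Big[\ell_\pi(z)+\sum_k\phi(z_k)\Big].$$
>
> **Query:** Distinguish the case $\Phi\le\theta/4$ from the case $\Phi\ge3\theta/4$.

**Lemma 3.2.** *Fix $d\ge2$ and $\kappa$. For all large $\nu$, a $\kappa$-CNF formula with $\nu$ variables can be transformed in time $2^{O(\sqrt\nu)}$ into an instance of entropic shortest path with $\Phi\ge-1$ and*
$$1/\theta\le2^{2\nu/(d-1)+o(\nu)}.$$
*If the formula is satisfiable then $\Phi\le\theta/4$, and otherwise $\Phi\ge3\theta/4$.*

*Proof of Theorem 3.1.* Take the instance from Lemma 3.2, and delete the vertices that lie on no path from $s$ to $t$. Let $p$ be uniform. Let $\hat c_k(e)$ be $1/d$ times the length of $e$ at the corner of $Z$ where $z_k=d$. For $z=dq$ we have
$$\ell_\pi(z)=d\sum_kq_k\hat c_k(\pi),\qquad\sum_k\phi(z_k)=d\,\mathrm{KL}(q\|p).$$
Hence (2) gives
$$\max_\pi\sum_kp_k\exp(-\hat c_k(\pi))=\exp(-\Phi/d).$$

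The costs $\hat c_k(e)$ may be negative, so we adjust them. Applying $\Phi\ge-1$ at the corners of $Z$ gives $\hat c_k(\pi)\ge-\ln d-1/d\ge-d$ for every path. Let $D_k(v)$ be the $\hat c_k$-distance from $s$ to $v$. Give each edge $uv$ the cost
$$c_k(uv)=\hat c_k(uv)+D_k(u)-D_k(v)\ge0,$$
and append an edge of cost $D_k(t)+d\ge0$ from $t$ to a new sink. Every path now has cost $\hat c_k(\pi)+d$. Taking $\exp(-c_k(e))$ as the conditional survival probabilities, we obtain
$$OPT=\exp(-d-\Phi/d).$$

Thus $OPT\ge\exp(-d-\theta/(4d))$ if the formula is satisfiable, and $OPT\le\exp(-d-3\theta/(4d))$ otherwise. These thresholds differ by at least $\exp(-d-1)\,\theta/(2d)$. Choose a power of two $\epsilon=\Theta(\theta)$ that is at most one eighth of this quantity.

Round each survival probability to a dyadic rational in $[0,1]$ with error at most $\epsilon/m$. This changes each reliability by at most $\epsilon$. The rounded instance is built in time $2^{O(\sqrt\nu)}$, so $N\le2^{O(\sqrt\nu)}$. The reliability of any path within $\epsilon$ of its optimum reveals whether the formula is satisfiable.

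Since $N^{o(\log N)}=2^{o(\nu)}$, the supposed algorithm would decide satisfiability in time $2^{(1-2\delta/(d-1))\nu+o(\nu)}$. The saving in the exponent does not depend on $\kappa$, which contradicts SETH. □

The rest of this subsection proves Lemma 3.2. We will build a small network whose shortest-path length cancels $\sum_k\phi(z_k)$ almost exactly. What is left over will penalize unsatisfied clauses.

#### 3.1.1 A Network for the Parabola

A *quadratic network of width $B$* is an acyclic graph with $B$ input vertices and $B$ output vertices, each indexed by $0,\dots,B-1$. Its edge lengths are polynomials of degree at most two in a real variable $\lambda$. On every path from an input to an output, the coefficients of $\lambda^2$ must sum to one. An *$(i,j)$-path* is a path from input $i$ to output $j$.

Define $T(0,B)=1$ and $T(L,B)=32B\cdot T(L-1,2B)$.

**Lemma 3.3.** *For integers $L\ge0$ and $B\ge1$ and a rational $|\beta|\le1/2$, there is a quadratic network $\Gamma(L,B,\beta)$ of width $B$, with at most $512^LB^2$ edges, that has the following properties.*

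*(a) For each $i$ and each integer $0\le x<T(L,B)$, some $(i,i)$-path has length $(\lambda-x-\beta i)^2$.*

*(b) For every real $\lambda$, every $(i,i)$-path has length at least $\operatorname{dist}(\lambda,\mathbb Z+\beta i)^2$.*

*(c) For every real $\lambda$, every $(i,j)$-path with $i\ne j$ has length at least $1/16$.*

*Proof.* For $L=0$, join input $i$ to output $i$ by an edge of length $(\lambda-\beta i)^2$.

Let $L\ge1$ and $H=32B$. For $|\gamma|\le3$, let $A_\gamma$ be the network $\Gamma(L-1,2B,\gamma/H)$ with each length $f(\lambda)$ replaced by $H^2f(\lambda/H)$. By induction, $A_\gamma$ is a quadratic network with these properties:

- For each $i$ and each multiple $y$ of $H$ with $0\le y<T(L,B)$, some $(i,i)$-path has length $(\lambda-y-\gamma i)^2$.
- Every $(i,i)$-path has length at least $\operatorname{dist}(\lambda,H\mathbb Z+\gamma i)^2$.
- Every $(i,j)$-path with $i\neq j$ has length at least $64B^2$.

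Put $\alpha=2\beta-2\in[-3,-1]$. Form a network $W$ from copies of $A_\alpha$, $A_2$ and $A_\alpha$, in this order, with their lengths multiplied by $\frac14$, $\frac12$ and $\frac14$. For all $0\le i,r<B$ add two *links*. One runs from output $i$ of the first copy to input $i+r$ of the second. The other runs from output $i+r$ of the second copy to input $i$ of the third. Both have the constant length
$$-\tfrac18\big(2(i+r)-\alpha i\big)^2.$$
The inputs of $W$ are the first $B$ inputs of the first copy, and its outputs are the first $B$ outputs of the third copy. Then $W$ is a quadratic network. Since $|2(i+r)-\alpha i|\le7B$, the two links on any path have total length at least $-13B^2$.

The average of $\alpha i$ and $2(i+r)$ is $r+\beta i$. Therefore
$$\tfrac14(\lambda-y-\alpha i)^2+\tfrac14\big(\lambda-y-2(i+r)\big)^2-\tfrac18\big(2(i+r)-\alpha i\big)^2=\tfrac12(\lambda-y-r-\beta i)^2.\tag{3}$$
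Traverse the three copies at indices $i$, $i+r$ and $i$, using the same $y$ in each. By two applications of (3), this path has length $(\lambda-y-r-\beta i)^2$. So $W$ satisfies (a) for all $x$ of the form $y+r$.

We next check (b) and (c) for $W$. Fix $\lambda$ and an $(i,j)$-path. Both bounds hold if its length is at least $1$. If the path enters and leaves some copy at different indices, then its length is at least $16B^2-13B^2\ge1$, because the other copies contribute nonnegative amounts.

Otherwise the path traverses the copies at indices $i$, $u$ and $j$, where $u=i+r=j+r'$. There are then $y_1,y_2,y_3\in H\mathbb Z$ such that its length, apart from the links, is at least
$$\tfrac14(\lambda-y_1-\alpha i)^2+\tfrac12(\lambda-y_2-2u)^2+\tfrac14(\lambda-y_3-\alpha j)^2.$$
If $y_1\ne y_2$ or $y_3\ne y_2$, two of these squares have centers at least $H-7B=25B$ apart. The total length is then at least $(25B)^2/8-13B^2\ge1$.

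If instead $y_1=y_2=y_3=y$, then by (3) the total length is at least
$$\tfrac12(\lambda-y-r-\beta i)^2+\tfrac12(\lambda-y-r'-\beta j)^2.$$
When $i=j$ we have $r=r'$, which gives (b). When $i\ne j$ the two centers differ by $|i-j|(1-\beta)\ge1/2$. The expression is then at least $1/16$, which gives (c).

Finally, let $\Gamma(L,B,\beta)$ consist of 32 copies of $W$, with $\lambda$ replaced by $\lambda-aB$ in copy $a=0,\dots,31$. Add $B$ new inputs and $B$ new outputs, joined to the equally indexed inputs and outputs of every copy by edges of length zero. Integer translation preserves (b) and (c). The numbers $y+aB+r$ cover all integers in $[0,T(L,B))$, which gives (a). The number of edges is at most
$$96\cdot512^{L-1}(2B)^2+32(2B^2+2B)\le512^LB^2.\qquad\square$$

We will use only $\Gamma(L,1,0)$. It has $2^{O(L)}$ edges, while
$$T(L,1)=32^L2^{L(L-1)/2}\ge2^{L^2/2}.$$
Its coefficients are dyadic rationals. Each of the $L$ levels adds $O(L)$ bits to the parameter $\beta$ and to the coefficients. The coefficients therefore have $O(L^2)$ bits, and the network can be built in time $2^{O(L)}$.

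#### 3.1.2 From the Parabola to Entropy

For $\sigma>0$ and $z\ge0$, define
$$\mu_\sigma(z)=\frac{z-1}{z+\sigma},\qquad g_\sigma(z)=\frac{(z-1)^2}{z+\sigma}.$$

**Lemma 3.4.** *Let $\sigma>0$, $a$ and $0<\Delta\le1$ be rational, and let $\Lambda=a+\Delta\mathbb Z$. There is an acyclic network with edge lengths affine in $z$ whose shortest-path length $Q_{\sigma,\Lambda}(z)$ satisfies*
$$Q_{\sigma,\Lambda}(z)\ge-g_\sigma(z)+(z+\sigma)\operatorname{dist}(\mu_\sigma(z),\Lambda)^2$$
*for all $z\ge0$, with equality for $z\in[\frac12,\frac32]$. It can be built in time $2^{O(\sqrt{\log(2/\Delta)})}$ times a polynomial in the bit lengths of $\sigma$, $a$ and $\Delta$.*

*Proof.* We may take $a$ to be the smallest point of $\Lambda\cap[-2,2]$. Choose the least $L$ with $T(L,1)>4/\Delta$. In $\Gamma(L,1,0)$, replace each length $f(\lambda)$ by $\Delta^2f((\mu-a)/\Delta)$, where $\mu$ is a new variable. Then delete all the $\mu^2$ terms, which subtracts exactly $\mu^2$ from every path.

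By Lemma 3.3(b), the shortest-path length is at least $\operatorname{dist}(\mu,\Lambda)^2-\mu^2$. If $|\mu|\le1$, a nearest point of $\Lambda$ lies in $[-2,2]$, so Lemma 3.3(a) gives equality.

Now replace each edge length $A\mu+A'$ by $A(z-1)+A'(z+\sigma)$. This substitutes $\mu=\mu_\sigma(z)$ and multiplies all lengths by $z+\sigma>0$. The lemma follows because $(z+\sigma)\mu_\sigma(z)^2=g_\sigma(z)$, and $|\mu_\sigma(z)|\le1$ on $[\frac12,\frac32]$. □

**Lemma 3.5.** *Given an integer $J\ge1$, we can compute in time polynomial in $J$ rationals $0<w_j\le1$ and $0<\sigma_j\le\exp(2J)$, for $|j|\le2J^2$, such that $\sigma_0=1$, $w_0\ge1/(16J)$, and*
$$\Big|\phi(z)-\sum_jw_jg_{\sigma_j}(z)\Big|\le9d^2\exp(-J)\qquad\text{for all }z\in[0,d].$$

*Proof.* Taylor's formula at $1$, followed by the substitution $\tau=1/(1+e^x)$, gives
$$\phi(z)=(z-1)^2\int_0^1\frac{1-\tau}{1-\tau+\tau z}\,d\tau=\int_{-\infty}^\infty f(x)\,dx,\qquad f(x)=\frac{e^{2x}(z-1)^2}{(1+e^x)^2(z+e^x)}.$$
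In the strip $|\operatorname{Im}x|<\pi/2$ we have $\operatorname{Re}e^x>0$. Hence $|z+e^x|\ge|e^x|$ and $|1+e^x|^2\ge1+|e^x|^2$. So $f$ is analytic there, with $|f(x)|\le d^2e^{-|\operatorname{Re}x|}$.

We use the following bound for the trapezoidal rule [Trefethen and Weideman, 2014, Theorem 5.1]. Suppose that $f$ is analytic in the strip $|\operatorname{Im}x|<a$ and tends to zero uniformly there as $|x|\to\infty$. Suppose also that the integral of $|f|$ along every horizontal line in the strip is at most $I$. Then for every $h>0$,
$$\Big|h\sum_{j\in\mathbb Z}f(jh)-\int_{-\infty}^\infty f(x)\,dx\Big|\le\frac{2I}{e^{2\pi a/h}-1}.$$

Take $a=\pi/2$, $I=2d^2$ and $h=\ln(1+1/J)\in[1/(2J),1/J]$. The error is at most $4d^2e^{-J}$. Dropping the terms with $|j|>2J^2$ adds at most $2d^2e^{-2J^2h}\le2d^2e^{-J}$. Replacing the leading factor $h$ by a rational $\tilde h\in[(1-e^{-J})h,h]$ adds at most $e^{-J}d^2(h+2)\le3d^2e^{-J}$. The remaining sum has the required form, with
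$$\sigma_j=(1+1/J)^j,\qquad w_j=\tilde h\,\sigma_j^2/(1+\sigma_j)^2.\qquad\square$$

#### 3.1.3 Encoding a Formula

*Proof of Lemma 3.2.* We may assume that the formula has $M\ge1$ distinct nonempty clauses, so that $M=\nu^{O(1)}$. We split the variables into blocks, as is usual in reductions from SETH (see [Pătraşcu and Williams, 2010]). Let $b=\lceil\sqrt{\nu/(d-1)}\rceil$. After adding unused variables, form blocks $(k,i)$ of $b$ variables each, for $1\le k<d$ and $1\le i\le b$. We identify an assignment to a block with an integer in $[0,2^b)$.

Let $P_i$ be the least power of the $i$th prime that is at least $2^b$. Put $P=\prod_{i\le b}P_i$ and $U=8dP$. Then
$$U=2^{b^2+O(b\log b)}=2^{\nu/(d-1)+o(\nu)}.$$
Apply Lemma 3.5 with $J=2\nu$, and set $\theta=w_0/(4MU^2)$. This gives the stated bound on $1/\theta$.

A *witness* $\tau$ for a clause assigns a value $\tau_{k,i}$ to each block $(k,i)$ that meets the clause, in a way that satisfies the clause. Each clause has at most $2^{\kappa b}$ witnesses. For a witness $\tau$ and $k<d$, let
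$$\Lambda_{\tau,k}=\{x/U:\ x\in\mathbb Z,\ x\equiv\tau_{k,i}\ (\mathrm{mod}\ P_i)\text{ for each block }(k,i)\text{ meeting the clause}\}.$$
By the Chinese remainder theorem, this set is an arithmetic progression with difference between $1/U$ and $1$.

Our network is the series composition of the following parts, which are built from Lemma 3.4.

1. Each clause has a part with one parallel branch for each witness $\tau$. The branch is the series composition of the networks for $(w_0/M)\,Q_{1,\Lambda_{\tau,k}}(z_k)$, over $k=1,\dots,d-1$.
2. Consider each pair $(k,j)$ with $1\le k\le d$ and $|j|\le2J^2$, except the pairs $(k,0)$ with $k<d$. Its part is the network for $w_j\,Q_{\sigma_j,\,8^{-J}\mathbb Z}(z_k)$.

We have used $2^{O(\sqrt\nu)}$ networks from Lemma 3.4. Each has $\log(2/\Delta)=O(\nu)$ and parameters of bit length polynomial in $\nu$. The construction therefore takes time $2^{O(\sqrt\nu)}$.

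Let $S(z)$ be the shortest-path length of the whole network, and define
$$\mathrm{pen}(z)=\frac{w_0}{M}\sum_{\text{clauses}}\ \min_\tau\ \sum_{k<d}(z_k+1)\operatorname{dist}(\mu_1(z_k),\Lambda_{\tau,k})^2.$$
The terms $-g_\sigma$ from Lemma 3.4 add up to $-\sum_k\sum_jw_jg_{\sigma_j}(z_k)$, whichever branches are taken. By Lemma 3.5, this sum is within $9d^3e^{-J}$ of $-\sum_k\phi(z_k)$. The distance terms from parts of the second kind are nonnegative, and their total is $O(J^2e^{2J}64^{-J})=O(e^{-J})$. Hence there is an $\eta=O(e^{-J})$ such that
$$S(z)+\sum_k\phi(z_k)\ge\mathrm{pen}(z)-\eta\qquad\text{for all }z\in Z,\tag{4}$$
$$S(z)+\sum_k\phi(z_k)\le\mathrm{pen}(z)+\eta\qquad\text{for all }z\in Z\cap[\tfrac12,\tfrac32]^d.\tag{5}$$
Since $\eta=O(e^{-2\nu})$ and $\theta\ge2^{-2\nu-o(\nu)}$, we have $\eta\le\theta/4$ for large $\nu$. In particular, (4) gives $\Phi\ge-1$.

Suppose that the formula has a satisfying assignment. For each $k<d$, choose an integer $0\le x_k<P$ whose residue modulo each $P_i$ is the value of block $(k,i)$. Put
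$$z_k=\frac{1+x_k/U}{1-x_k/U}\in\Big[1,1+\frac1{2d}\Big],\qquad z_d=d-\sum_{k<d}z_k\in[\tfrac12,1].$$
Then $\mu_1(z_k)=x_k/U$. For each clause, the witness taken from the satisfying assignment makes all the distances zero. So $\mathrm{pen}(z)=0$, and (5) gives $\Phi\le\theta/4$.

Suppose that the formula is unsatisfiable, and take any $z\in Z$. Let $x_k$ be an integer nearest to $U\mu_1(z_k)$. Assign to block $(k,i)$ the $b$ lowest bits of $x_k\bmod P_i$. This assignment violates some clause. For each witness $\tau$ of that clause there is a $k$ with $x_k/U\notin\Lambda_{\tau,k}$, since otherwise the assignment would extend $\tau$. For this $k$,
$$\operatorname{dist}(\mu_1(z_k),\Lambda_{\tau,k})\ge\frac1{2U}.$$
Thus $\mathrm{pen}(z)\ge w_0/(4MU^2)=\theta$, and (4) gives $\Phi\ge3\theta/4$. □

### 3.2 BOUNDS ON THE OPTIMAL PATH PROBABILITY

Chang and Amir use Jensen's inequality to bound $OPT$ from below by means of a path of minimum $p$-length. Here we let the weights vary and quantify the loss. Fix an optimal path $\pi^*$. If $OPT>0$, let $q^*=q^{\pi^*}$ be its posterior.

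**Lemma 3.6.** *Suppose that $OPT>0$. If $q$ is a distribution and the $q$-length of $\pi$ is at most the minimum plus $\xi$, then*
$$R(\pi)\ge OPT\cdot\exp\big(-\mathrm{KL}(q\|q^*)-\xi\big).$$

*Proof.* Applying (2) to $\pi$ and then (1) to $\pi^*$ gives
$$-\ln R(\pi)\le\sum_kq_kc_k(\pi^*)+\xi+\mathrm{KL}(q\|p)=-\ln OPT+\mathrm{KL}(q\|q^*)+\xi.\qquad\square$$

It is therefore enough to guess $q^*$ approximately. When $OPT$ is close to one, our guarantee calls for a very accurate guess. The next lemma shows that the region to be searched is then correspondingly small. Square roots and floors of vectors are taken coordinatewise.

**Lemma 3.7.** *If $OPT>0$, then $\|\sqrt{q^*}-\sqrt p\|_2^2\le2F^*$.*

*Proof.* Since the costs are nonnegative,
$$\sum_k\sqrt{q_k^*p_k}=\frac{\sum_kp_k\exp(-c_k(\pi^*)/2)}{\sqrt{OPT}}\ge\sqrt{OPT}\ge OPT.$$
Both $\sqrt{q^*}$ and $\sqrt p$ are unit vectors, so their squared distance is at most $2-2\,OPT$. □

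We can estimate the size of this region cheaply.

**Proposition 3.8.** *For each $S\subseteq\{1,\dots,d\}$, let $\pi_S$ minimize $\sum_{k\in S}p_kc_k(\pi)$ to within a factor $5/4$. Then $F=\min_S(1-R(\pi_S))$ satisfies $F^*\le F\le2F^*$.*

*Proof.* The first inequality is immediate. For $c\in[0,\infty]$ we have
$$1-\exp(-c)\le\min(1,c)\le\tfrac85\big(1-\exp(-c)\big).$$
Taking $S=\{k:c_k(\pi^*)\le1\}$ gives
$$1-R(\pi_S)\le\sum_{k\notin S}p_k+\sum_{k\in S}p_kc_k(\pi_S)\le\tfrac54\sum_kp_k\min(1,c_k(\pi^*))\le2F^*.\qquad\square$$

## 4 ALGORITHMS

In this section we give an approximation algorithm that attains the exponent of Theorem 3.1. We first show how to round a known posterior. We then list a small set of candidates that must contain the rounding of $q^*$.

### 4.1 ROUNDING A KNOWN POSTERIOR

We round the square roots of the probabilities downward. This keeps the divergence small even if some of the probabilities are tiny or zero.

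**Lemma 4.1.** *Let $\rho\ge4\sqrt d$ and $u=\lfloor\rho\sqrt{q^*}\rfloor$. Then $u\ne0$, and the distribution $q_k=u_k^2/\|u\|_2^2$ satisfies $\mathrm{KL}(q\|q^*)\le32d/(9\rho^2)$.*

*Proof.* Let $v=\rho\sqrt{q^*}$. Then $\|v\|_2=\rho$, so $\|u\|_2\ge\rho-\sqrt d\ge3\rho/4$.

The function $x\mapsto\phi(x^2)$ and its derivative vanish at $1$. Its second derivative is $4\ln x+4\le4$ on $(0,1]$. Hence $\phi(x^2)\le2(1-x)^2$ on $[0,1]$.

Note that $u_k=0$ whenever $v_k=0$. Expanding the definition of $\phi$ and then applying the last bound, we obtain
$$\|u\|_2^2\,\mathrm{KL}(q\|q^*)+\rho^2\phi\Big(\frac{\|u\|_2^2}{\rho^2}\Big)=\sum_{k:\,v_k>0}v_k^2\,\phi\Big(\frac{u_k^2}{v_k^2}\Big)\le2\sum_k(v_k-u_k)^2\le2d.$$
Since $\phi\ge0$, it follows that $\mathrm{KL}(q\|q^*)\le2d/\|u\|_2^2\le32d/(9\rho^2)$. □

### 4.2 APPROXIMATION ALGORITHM

The vector $u$ lies close to a sphere, so it has only $d-1$ degrees of freedom. We enumerate lines parallel to $\mathbf 1=(1,\dots,1)$ and recover $u$ from its line. Given $0<\epsilon\le1$, the algorithm is as follows.

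1. Compute the paths $\pi_S$ and the number $F$ of Proposition 3.8. If $F=0$, return a path attaining it.
2. Set $\rho=\lceil4\sqrt{d/(\epsilon F)}\rceil$, $K=\lceil9d/\sqrt\epsilon\rceil$ and $a=\lfloor\rho\sqrt p\rfloor$.
3. For each $y\in\mathbb Z^d$ that has a zero coordinate and satisfies $\|y\|_1\le2K$:

   (a) Let $x$ be the largest real solution of $\|a+y+x\mathbf 1\|_2=\rho$, and put $u=a+y+\lfloor x\rfloor\mathbf 1$. Skip $y$ if there is no solution or if $u=0$.

   (b) Find a path of minimum $q$-length, where $q_k=u_k^2/\|u\|_2^2$.
4. Return the most reliable path found.

**Proposition 4.2.** *If $OPT>0$ and $F>0$, then the vector $u^*=\lfloor\rho\sqrt{q^*}\rfloor$ is among those produced in step 3.*

*Proof.* We have $\rho\le5\sqrt{d/(\epsilon F)}$. Lemma 3.7 and the Cauchy–Schwarz inequality give
$$\|u^*-a\|_1\le\rho\sqrt{2dF^*}+d\le5\sqrt2\,d/\sqrt\epsilon+d\le K.$$
Let $x_0$ be a coordinate of $u^*-a$ of least absolute value, so that $|x_0|\le K/d$. Then $y=u^*-a-x_0\mathbf 1$ has a zero coordinate and $\|y\|_1\le2K$.

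By the definition of $u^*$, we have $\|u^*\|_2\le\rho<\|u^*+\mathbf 1\|_2$. The closed interval $\{x:\|a+y+x\mathbf 1\|_2\le\rho\}$ therefore contains $x_0$ but not $x_0+1$. Its right endpoint has floor $x_0$, so step 3(a) produces $u^*$. This vector is nonzero by Lemma 4.1. □

Combining these results gives our approximation scheme.

**Theorem 4.3.** *There is an absolute constant $C$ such that, for all $d\ge2$ and $0<\epsilon\le1$, the algorithm returns a path $\pi$ with*
$$R(\pi)\ge OPT\cdot\exp\big(-\epsilon(1-OPT)\big).\tag{6}$$
*In particular,*
$$R(\pi)\ge OPT^{1+\epsilon},\qquad R(\pi)\ge(1-\epsilon)OPT,\qquad1-R(\pi)\le(1+\epsilon)(1-OPT).$$
*It uses at most $(C/\epsilon)^{(d-1)/2}$ shortest-path computations and $(C/\epsilon)^{(d-1)/2}m$ arithmetic operations, counting a logarithm, square root or floor as one operation. It can be implemented with $(C/\epsilon)^{(d-1)/2}\operatorname{poly}(N,\log(1/\epsilon))$ bit operations.*

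*Proof.* If $OPT=0$ or $F=0$, the returned path is optimal. Otherwise, by Proposition 4.2 and Lemma 4.1, step 3 tries a distribution $q$ with
$$\mathrm{KL}(q\|q^*)\le\frac{32d}{9\rho^2}\le\frac29\epsilon F\le\frac49\epsilon F^*.$$
Lemma 3.6 now gives (6). It does so even if step 3(b) makes an additive error $\xi\le\epsilon F/4\le\epsilon F^*/2$.

The first consequence follows from $1-OPT\le-\ln OPT$. The other two follow from $R(\pi)\ge OPT-\epsilon\,OPT(1-OPT)$.

Since $K\le20(d-1)/\sqrt\epsilon$, the number of vectors $y$ is at most
$$d\,2^{d-1}\binom{2K+d-1}{d-1}\le d\,\big(82e/\sqrt\epsilon\big)^{d-1}.$$
Step 1 adds $2^d$ shortest-path computations. Generating a candidate, finding its path and evaluating the reliability take $O(dm)$ operations. All factors of the form $2^{O(d)}$ can be absorbed into $C$.

For the bit bound, we may round $\epsilon$ down to a power of two. Reliabilities are rationals with $\operatorname{poly}(N)$ bits and are computed exactly. Hence $F$ is exact, and so are $\rho$, $K$, $a$ and $u$, by integer square roots. Only the finite nonzero costs $c_k(e)$ need to be approximated, and each of these is at least $2^{-N}$. Relative error $1/10$ suffices in step 1, because $1.1/0.9<5/4$. Absolute error $\epsilon F/(8n)$ suffices in step 3, because it gives $\xi\le\epsilon F/4$. Both precisions can be reached in time $\operatorname{poly}(N,\log(1/\epsilon))$. □

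### 4.3 OTHER COMBINATORIAL STRUCTURES

The algorithm uses the graph only to minimize a sum of nonnegative edge weights over the feasible edge sets. The guarantee (6) and the bound of $(C/\epsilon)^{(d-1)/2}$ minimizations therefore hold for any nonempty family of edge sets. Examples are paths in graphs with cycles, spanning trees and perfect matchings. The hardness theorem is specific to paths, and we do not claim it for other families.

## 5 CONCLUSION

We have shown that a nearly most reliable path under a hidden variable with $d$ values can be found with $(C/\epsilon)^{(d-1)/2}$ shortest-path computations. We have also shown that, under SETH, this exponent is optimal for every fixed $d\ge2$. We have not tried to optimize $C$, and its best value remains open. It would also be interesting to determine the right exponent when several hidden variables each affect only a part of the network.
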